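# When Does the Best-Fitting Algebraic Hypersurface Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov, Huang, and Ma proved that the geometric least squares fit exists whenever the collection of model objects is closed. For open collections of real algebraic hypersurfaces of any fixed degree in $\mathbb R^d$, $d\ge2$, and at least as many data points as parameters, we give necessary and sufficient conditions for existence, both for all data and for almost all data. In particular, the best-fitting nonsingular hypersurface exists for almost all data. For conics we prove their conjecture that ellipses and hyperbolas together form a sufficient model.

## 1. Introduction

A standard way to describe measured points $P_1,\dots,P_n\in\mathbb R^d$ is to choose, from a given collection $\mathbb M$ of curves or surfaces, an object $S$ that minimizes

$$\mathcal F(S)=\sum_{i=1}^n w_i\,[\operatorname{dist}(P_i,S)]^2. \tag{1.1}$$

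The weights $w_i>0$ are fixed, and are usually equal to one. The minimum need not be attained, because a minimizing sequence may degenerate to an object outside $\mathbb M$.

This difficulty was analyzed for circles by Nievergelt [2] and by Chernov and Lesort [3], and for conics by Nievergelt [4]. Chernov, Huang, and Ma [1, Theorem 4.2] then proved a general theorem: the best fit exists for all data if $\mathbb M$ is closed under convergence in bounded windows. Their sequel [6] discusses uniqueness.

Many familiar collections are not closed, and closing them adds degenerate objects. The existence theorem does not say how often one of these is the best fit. A collection is called *sufficient* in [1] if it contains a best fit with probability one. Circles are sufficient [5]. It is shown in [1] that ellipses are not sufficient for $n=5$, and numerical evidence is given for larger $n$. On the basis of further experiments, it is conjectured there that ellipses and hyperbolas together are sufficient [1, Section 6].

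Related questions have been studied for nearest points on general varieties. Qi, Michałek, and Lim [7] proved that on an irreducible *complex* variety the point nearest to generic data avoids any prescribed proper subvariety. Over the reals this is false [7], and best approximations may fail to exist on open sets of data [8]. Generic uniqueness of the nearest point does hold for closed semialgebraic sets [9]. Critical points of the distance are counted in [10] and, for fitting problems, in [11]; see also [12] on their location. These results leave open whether the best-fitting real hypersurface can be singular with positive probability.

We prove that it cannot. Our main result, Theorem 5.1, concerns the zero sets of a finite-dimensional space of polynomials that is mapped into itself by the Laplacian. We assume that the data have a positive density and that $n$ is at least the number $N$ of parameters. Then the distribution of the best fit is equivalent to Lebesgue measure on an explicit open set $\mathbb G$ of parameters. Thus *any* set of parameters of measure zero can be discarded, and the best fit still exists with probability one.

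For hypersurfaces of degree $k$ in $\mathbb R^d$, $d\ge2$, this leads to an exact criterion (Theorem 6.1). Let $n\ge N$, and let $\mathbb M$ be an open collection that meets $\mathbb G$. It has a best fit for all data if and only if it contains $\mathbb G$. It is sufficient if and only if it contains almost all of $\mathbb G$. Table 1 lists some consequences. Its first row settles the conjecture of [1].

**Table 1:** Existence of the best fit in $\mathbb R^d$, $d\ge2$, for every $n\ge N=\binom{d+k}{k}-1$, where $k$ is the degree.

| Objects | For all data | With probability one |
|---|---|---|
| Ellipses and hyperbolas | No | Yes |
| Ellipses only, or hyperbolas only | No | No |
| Ellipsoids and hyperboloids of all types | No | Yes |
| Some, but not all, of these types | No | No |
| Nonsingular hypersurfaces of degree $k\ge2$ | No | Yes |
| The collection $\mathbb G$ | Yes | Yes |

The theorem of [1] allows arbitrary closed sets as objects, while ours are restricted to hypersurfaces in linear families.

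Our main tool is the backward heat flow, which we use to move a hypersurface toward the data at all of its singular footpoints at once. The closest geometric precedent that we know is the Coste–Hironaka theorem, by which a real projective hypersurface can be smoothed without reducing its number of components ([13]; see [14, Theorem 7]). The appearance of Hermite polynomials at multiple zeros of solutions of the heat equation is classical [15, 16]. We also use the megaspace construction of Malinvaud [17], as developed in [1, 5], and a real version of the dimension count for normal bundles in [10].

## 2. Linear Families of Hypersurfaces

Let $V$ be a real vector space of polynomials on $\mathbb R^d$, of finite dimension $N+1\ge2$. Its projective space $\mathbb V$ is a compact $N$-dimensional manifold, whose points we denote by $[f]$. For $f\neq0$ put

$$Z(f)=\{x: f(x)=0\},\qquad Z^\circ(f)=\{x\in Z(f):\nabla f(x)\ne0\}.$$

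We write $P=(P_1,\dots,P_n)\in\mathbb R^{nd}$ for the data and $\mathcal F_P(f)$ for the value of (1.1) on $Z(f)$. This value is $+\infty$ if $Z(f)$ is empty.

A *collection* is a subset $\mathbb M\subset\mathbb V$. A *best fit in* $\mathbb M$ is a member at which $\mathcal F_P$ is finite and minimal over $\mathbb M$. A *local minimizer* is a point of $\mathbb V$ that is a best fit in some neighborhood of itself. All topological terms refer to the coefficients of $f$. A subset of a manifold is *null* if it has Lebesgue measure zero in every chart.

As in [1], the data are assumed to have a positive joint density. A collection is *sufficient* for $n$ points if it has a best fit with probability one, and *deficient* otherwise. A property holds for *generic* data if it holds outside the zero set of a nonzero polynomial on $\mathbb R^{nd}$.

**Definition 2.1.** The space $V$ is *Laplace invariant* if $\Delta V\subset V$.

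Every translation invariant space has this property, since it is closed under differentiation. The main example is the space $V_k$ of all polynomials of degree at most $k$, for which $N=N_k=\binom{d+k}{k}-1$.

**Definition 2.2.** A nonzero $f\in V$ is *proper* if every member of $V$ that vanishes on $Z^\circ(f)$ is a scalar multiple of $f$. The set of proper $[f]$ is denoted by $\mathbb G$.

**Proposition 2.3** (proper polynomials). *Let $V=V_k$, where $d\ge2$ and $k\ge1$.*

(a) *A polynomial is proper if and only if it has degree $k$ and is a product of pairwise nonproportional irreducible real polynomials, each of which changes sign.*

(b) *For every nonzero $f\in V_k$ there is a proper $g$ with $Z(f)\subset Z(g)$.*

(c) *Irreducible polynomials of degree $k$ are dense in $V_k$. If $g$ is one of them, then only scalar multiples of $g$ in $V_k$ vanish on a nonempty open subset of $Z^\circ(g)$.*

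(d) *The set $\mathbb G$ is connected.*

*Proof.* We use two standard facts. An irreducible polynomial $q$ that changes sign has $Z^\circ(q)\ne\emptyset$ [18, Theorem 4.5.1]. The common zeros of two coprime polynomials form a set of dimension at most $d-2$.

(a) Suppose that $f$ has the stated form. By these facts, $Z^\circ(f)$ contains a $(d-1)$-dimensional piece of the zero set of each factor. A polynomial vanishing on $Z^\circ(f)$ is therefore divisible by $f$, and $f$ is proper.

Conversely, let $f$ be proper, and let $f_0$ be the product of its distinct sign-changing irreducible factors. Every zero of any other irreducible factor is an extremum of that factor, and hence a critical point of $f$. Thus $f_0$ vanishes on $Z^\circ(f)$, and so it is proportional to $f$. Its degree is $k$, since otherwise $x_1f_0\in V_k$ would contradict properness.

(b) Replacing an irreducible factor that does not change sign by one of its nonzero partial derivatives lowers the degree and removes no zeros. The same is true of deleting a repeated factor. We do this as long as possible, and then multiply by new linear factors until the degree is $k$.

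(c) The second assertion follows from the fact on coprime polynomials. Density is clear for $k=1$. For $k\ge2$, a polynomial that is reducible or has degree less than $k$ is a product of members of $V_a$ and $V_{k-a}$, for some $1\le a<k$. Such products form a closed semialgebraic set $R\subset\mathbb V$. The sequence $N_j$ is convex, so $\dim R\le N_1+N_{k-1}$. Now $N_k-N_{k-1}$ is the number of monomials of degree $k$, which is at least $d+k-1$. Hence

$$\operatorname{codim}R\ge k-1, \tag{2.1}$$

and density follows.

(d) Let $\Omega\subset\mathbb V$ be the open set of sign-changing polynomials. It is the image of the union of the nonempty convex sets $\{f:f(a)>0>f(b)\}$, where $a\ne b$. Each of these sets meets those belonging to nearby pairs, and the space of pairs $(a,b)$ is connected. Hence $\Omega$ is connected.

We have $\mathbb G\subset\Omega$, with equality for $k=1$. For $k=2$, the difference consists of polynomials of degree one. For $k\ge3$, it lies in $R$. In each case it lies in a closed semialgebraic set of codimension at least two. The complement of such a set in $\Omega$ is connected and dense, so $\mathbb G$ is connected. ∎

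### Semialgebraic Sets

Sets defined by first-order formulas in polynomial inequalities are semialgebraic. We need the following facts about them. For the first three see [18, Chapters 2 and 9]; the last is [9, Theorem 3.7].

- **(S1)** A semialgebraic subset of $\mathbb R^m$ with empty interior lies in the zero set of a nonzero polynomial.
- **(S2)** If the projection of a semialgebraic set $L\subset\mathbb R^m\times\mathbb R^l$ to $\mathbb R^m$ has an interior point, then $L$ contains the graph of a smooth map defined on an open ball.
- **(S3)** A semialgebraic map from an $m$-dimensional set to $\mathbb R^m$ has finite fibers over generic points.
- **(S4)** A generic point of a Euclidean space has a unique nearest point in a given nonempty closed semialgebraic set.

## 3. Regularity of Footpoints

A *footpoint* of $P_i$ is a point $Q_i\in Z(f)$ nearest to $P_i$. A choice of footpoints $Q=(Q_1,\dots,Q_n)$ is a *foot configuration* of $f$.

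### Motivating Example

Let $f=y^2-x^3$. All points near $(-1,0)$ have the cusp as their footpoint, so for a fixed curve singular footpoints are not rare. The curve $f=\varepsilon$ passes through $(-\varepsilon^{1/3},0)$. For small $\varepsilon>0$ this gain outweighs the loss $O(\varepsilon)$ at regular footpoints.

With several singular footpoints, however, subtracting a constant may help at one and do harm at another. We need a perturbation that helps at all of them. If $V$ is Laplace invariant, it is

$$f_s=e^{-s^2\Delta/2}f=\sum_{j\ge0}\frac{(-s^2/2)^j}{j!}\,\Delta^jf\in V. \tag{3.1}$$

**Lemma 3.1.** *Let $h\ne0$ be a homogeneous polynomial of degree $\mu\ge2$, and let $\nu$ be a unit vector. Then $H=e^{-\Delta/2}h$ takes both signs in the half-space $\{x\cdot\nu>0\}$.*

*Proof.* Choose orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with $t=x\cdot\nu$. The operator $e^{-\Delta/2}$ sends the monomial $\prod x_j^{\alpha_j}$ to the product $\prod\mathrm{He}_{\alpha_j}(x_j)$ of monic Hermite polynomials. For $m\ge1$, the polynomial $\mathrm{He}_m$ has mean zero under the standard Gaussian measure. Integration in $y$ against the standard Gaussian measure $\gamma$ therefore gives

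$$\int H(t,y)\,d\gamma(y)=h(\nu)\,\mathrm{He}_\mu(t). \tag{3.2}$$

The $\mu$ zeros of $\mathrm{He}_\mu$ are real, simple, and symmetric about the origin. Since $\mu\ge2$, one of them is positive. If $h(\nu)\ne0$, then (3.2) takes both signs for $t>0$, and so does $H$.

Suppose that $h(\nu)=0$. The polynomial $H$ is nonzero, because its part of highest degree is $h$. Choose $t>0$ with $H(t,\cdot)\not\equiv0$. By (3.2) this function has mean zero, so it takes both signs. ∎

The next theorem holds for all data.

**Theorem 3.2** (regularity of footpoints). *Let $V$ be Laplace invariant, and let $f$ be a local minimizer with foot configuration $Q$. If $Q_i\ne P_i$, then $\nabla f(Q_i)\ne0$.*

*Proof.* Put $r_j=|P_j-Q_j|$, and let $s\downarrow0$. If $\nabla f(Q_j)\ne0$, then by the implicit function theorem $f_s$ has a zero within $O(s^2)$ of $Q_j$. Thus

$$[\operatorname{dist}(P_j,Z(f_s))]^2\le r_j^2+O(s^2). \tag{3.3}$$

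Now let $\nabla f(Q_j)=0$. Let $h$ be the lowest nonzero homogeneous part of $f(Q_j+x)$, and let $\mu\ge2$ be its degree. Rescaling (3.1) gives

$$s^{-\mu}f_s(Q_j+sx)=e^{-\Delta_x/2}\bigl[s^{-\mu}f(Q_j+sx)\bigr]\longrightarrow H(x)=e^{-\Delta/2}h(x). \tag{3.4}$$

Write $P_j-Q_j=r_j\nu$ with $|\nu|=1$, choosing $\nu$ arbitrarily if $r_j=0$. By Lemma 3.1 there are points $a,b$ with

$$H(a)>0>H(b),\qquad c_j:=\min(a\cdot\nu,\,b\cdot\nu)>0.$$

By (3.4), for small $s$ the polynomial $f_s$ has a zero $Q_j+sx_s$ with $x_s$ on the segment $[a,b]$. Hence

$$[\operatorname{dist}(P_j,Z(f_s))]^2\le|r_j\nu-sx_s|^2\le r_j^2-2c_jr_js+O(s^2). \tag{3.5}$$

Summing (3.3) and (3.5), we obtain

$$\mathcal F_P(f_s)\le\mathcal F_P(f)-2s\sum_{j:\ \nabla f(Q_j)=0}w_jc_jr_j+O(s^2).$$

Since $f_s\to f$ and $f$ is a local minimizer, every $r_j$ in this sum is zero. ∎

## 4. Megaspace

We give the megaspace $\mathbb R^{nd}$ the inner product $\langle u,v\rangle=\sum w_i\,u_i\cdot v_i$. Then $\mathcal F_P(f)=\|P-Q\|^2$ for any foot configuration $Q$ of $f$. For arbitrary $Q\in\mathbb R^{nd}$, let $K(Q)\subset V$ and $E(Q)\subset\mathbb R^n$ be the kernel and the image of the map

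$$g\longmapsto(g(Q_1),\dots,g(Q_n)).$$

Their dimensions add up to $N+1$.

The *megaset* $\mathfrak M=\{Q:K(Q)\ne0\}$ is a nonempty algebraic set. If $0\ne g\in K(Q)$, then $\mathcal F_P(g)\le\|P-Q\|^2$. Also, every foot configuration lies in $\mathfrak M$. It follows, as in [1, Section 8], that a best fit in the whole of $\mathbb V$ always exists, and that its foot configurations are points of $\mathfrak M$ nearest to $P$.

### Regular Pairs

Consider

$$W=\{([f],Q): Q_i\in Z^\circ(f)\text{ for all }i\}.$$

By the implicit function theorem, $W$ is a manifold of dimension $N+n(d-1)$, and the projection $\tau:W\to\mathbb V$ is a submersion. Its tangent vectors are the pairs $(h\bmod f,\,v)$ with $h\in V$ and $h(Q_i)+\nabla f(Q_i)\cdot v_i=0$ for all $i$. The derivative of the other projection $\pi:W\to\mathbb R^{nd}$ thus has image

$$T(f,Q)=\{v:(\nabla f(Q_i)\cdot v_i)_{i=1}^n\in E(Q)\},$$

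and

$$\dim T(f,Q)=n(d-1)+\dim E(Q). \tag{4.1}$$

**Definition 4.1.** A pair $([f],Q)\in W$ is *regular* if $K(Q)=\mathbb Rf$. It is *stationary* for $P$ if $P-Q\perp T(f,Q)$.

Regular pairs form an open subset of $W$, on which $\pi$ is an immersion. The polynomial in a regular pair is proper. Conversely, if $f$ is proper, then the evaluations at points of $Z^\circ(f)$ have common kernel $\mathbb Rf$, and some $N$ of them already do. So $[f]$ belongs to a regular pair whenever $n\ge N$. Since $\tau$ is an open map, this also shows that $\mathbb G$ is open.

Suppose that $f$ is a local minimizer with foot configuration $Q$ and that $([f],Q)\in W$. For nearby $([g],Q')\in W$ we have

$$\|P-Q'\|^2\ge\mathcal F_P(g)\ge\mathcal F_P(f)=\|P-Q\|^2. \tag{4.2}$$

Hence the pair is stationary.

**Lemma 4.2.** *Generic data have only finitely many regular stationary pairs. If $A\subset\mathbb V$ is null, then the data that have a regular stationary pair with $[f]\in A$ form a null set.*

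*Proof.* The triples $([f],Q,u)$, with $([f],Q)$ regular and $u\perp T(f,Q)$, form a vector bundle $\mathcal N$ over the regular pairs. By (4.1) its total dimension is $nd$. The regular stationary pairs for $P$ correspond to the preimages of $P$ under the smooth semialgebraic map

$$\Phi:\mathcal N\to\mathbb R^{nd},\qquad\Phi([f],Q,u)=Q+u.$$

The first claim follows from (S3). The projection $\mathcal N\to\mathbb V$ is a submersion, so the preimage of $A$ is null. Its image under $\Phi$ is null too, since $\Phi$ is a smooth map between manifolds of equal dimension. ∎

**Lemma 4.3.** *Let $([f],Q)$ be a regular pair. There are a neighborhood $U$ of $Q$ in $\mathbb R^{nd}$ and a submersion $\beta:U\to\mathbb V$, with $\beta(Q)=[f]$, that have the following property. If $\mathbb M$ is open, $[f]\in\overline{\mathbb M}$, and $P\in U$, then any best fit in $\mathbb M$ for $P$ equals $\beta(P)$.*

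*Proof.* Since $\pi$ is an immersion at $([f],Q)$, the function $\omega\mapsto\|P-\pi(\omega)\|^2$ on $W$ has a nondegenerate minimum there when $P=Q$. By the implicit function theorem, the pair has an open neighborhood $W_0$ in which this function has exactly one critical point $c(P)$, for all $P$ near $Q$. The map $c$ is smooth, and $c(\pi(\omega))=\omega$ for $\omega$ near the pair. Hence $c$ and $\beta=\tau\circ c$ are submersions near $Q$.

There is a $\delta>0$ such that

$$\|Q'-Q\|<\delta,\quad0\ne g\in K(Q')\quad\Longrightarrow\quad([g],Q')\in W_0. \tag{4.3}$$

Indeed, as $Q'\to Q$, every limit point of such $[g]$ in the compact space $\mathbb V$ is represented by a member of $K(Q)=\mathbb Rf$. Let $U$ be a ball around $Q$, of radius less than $\delta/2$, on which $\beta$ is defined and is a submersion.

Let $[g]$ be a best fit in $\mathbb M$ for $P\in U$, with foot configuration $Q'$. As $\tau$ is open, $\tau^{-1}(\mathbb M)$ contains pairs arbitrarily close to $([f],Q)$. Therefore $\|P-Q'\|\le\|P-Q\|$, and (4.3) gives $([g],Q')\in W_0$. Since $\mathbb M$ is open, $g$ is a local minimizer. By (4.2), $([g],Q')$ is a critical point, so it equals $c(P)$. ∎

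We will combine this lemma with a consequence of Fubini's theorem: if a measurable set $A$ meets every neighborhood of $\beta(Q)$ in positive measure, then $\beta^{-1}(A)$ has positive measure.

## 5. Existence of the Best Fit

**Theorem 5.1** (existence without closedness). *Let $V$ be a Laplace invariant space of polynomials on $\mathbb R^d$, of dimension $N+1\ge2$, and let $n\ge N$.*

(i) *For generic data the best fit $[f]$ in $\mathbb V$ is unique and proper, and $\nabla f$ is nonzero at every footpoint.*

(ii) *For a measurable set $A\subset\mathbb V$, this best fit lies in $A$ with positive probability if and only if $A\cap\mathbb G$ is not null.*

(iii) *If $\mathbb M\subset\mathbb V$ is any collection such that $\mathbb G\setminus\mathbb M$ is null, then with probability one the best fit in $\mathbb M$ exists and is unique. Such a collection is also sufficient for fewer than $N$ points.*

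Theorem 3.2 leaves the possibility that a data point is itself a singular point of the fitted hypersurface. We deal with this first.

**Lemma 5.2.** *Let $V$ be Laplace invariant and $n\ge1$. For generic data the following holds. If $Q$ is a foot configuration of a local minimizer, then for each $j$ there is $g\in K(Q)$ with $\nabla g(Q_j)\ne0$.*

*Proof.* Fix $j$. Consider the triples $(P,f,Q)$ in which $f$ is a local minimizer for $P$, $Q$ is a foot configuration of $f$, and

$$\nabla g(Q_j)=0\quad\text{for all }g\in K(Q). \tag{5.1}$$

They form a semialgebraic set. By (S1) it suffices to show that the corresponding set of data has empty interior.

Suppose otherwise. By (S2), such $f(P)$ and $Q(P)$ can be chosen smoothly on a ball $U$. We pass to a smaller ball on which $\dim K(Q(P))$ is constant. Theorem 3.2 and (5.1) give $Q_j(P)=P_j$ on $U$.

*The other footpoints do not depend on $P_j$.* For $P'$ near $P$, local minimality gives

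$$\|P-Q(P')\|^2\ge\mathcal F_P(f(P'))\ge\|P-Q(P)\|^2.$$

So $P-Q(P)$ is orthogonal to the image of the derivative $DQ(P)$. Consequently the function $\varphi(P)=\frac12\|P-Q(P)\|^2$ satisfies

$$\frac{\partial\varphi}{\partial P_i}=w_i\,(P_i-Q_i(P)). \tag{5.2}$$

For $i=j$ the right side vanishes. Hence $\varphi$ and its partial derivatives are independent of $P_j$. By (5.2), so is $Q_i(P)$ for each $i\ne j$.

*The kernel does not depend on $P_j$.* Fix the other data points, let $P_j=x$ vary in a small ball, and write $K_x=K(Q(P))$. These spaces have constant dimension, so they form a smooth vector bundle. Any smooth local section $g_x$ satisfies

$$g_x(Q_i)=0\quad(i\ne j),\qquad g_x(x)=0.$$

Let $\dot g$ be its derivative with respect to the parameter $x$ in a direction $v$. Differentiating and using (5.1), we get

$$\dot g(Q_i)=0\quad(i\ne j),\qquad\dot g(x)=-\nabla g_x(x)\cdot v=0.$$

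Thus $\dot g\in K_x$. This says that the map $x\mapsto K_x$ into the Grassmannian has zero derivative, so it is constant. A nonzero member of this constant space vanishes at every point $x$ of a ball, which is impossible. ∎

*Proof of Theorem 5.1.* (i) Point evaluations span the dual of $V$. Hence generic data satisfy $\dim E(P)=\min(n,N+1)$. Assume this, the conclusion of Lemma 5.2, and, by (S4), that $P$ has a unique nearest point $Q$ in $\mathfrak M$. Every best fit $f$ in $\mathbb V$ has $Q$ as its only foot configuration.

We claim that $K(Q)=\mathbb Rf$. If $n=N$, then $K(P)$ is one-dimensional and $Q=P$. If $n>N$, then $K(P)=0$, so $Q_i\ne P_i$ for some $i$. If $K(Q)$ had dimension two or more, it would contain a nonzero $g$ with $g(P_i)=0$. This would give

$$\mathcal F_P(g)\le\|P-Q\|^2-w_i|P_i-Q_i|^2<\mathcal F_P(f),$$

a contradiction. The claim follows, and with it the uniqueness of $[f]$.

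Lemma 5.2 now gives $\nabla f(Q_j)\ne0$ for all $j$. So $([f],Q)$ is a regular pair, and $f$ is proper.

(ii) The pair just found is stationary. If $A\cap\mathbb G$ is null, Lemma 4.2 shows that the best fit lies in $A$ with probability zero.

If $A\cap\mathbb G$ is not null, choose $[f]\in\mathbb G$ such that $A$ meets each of its neighborhoods in positive measure. Complete it to a regular pair, and apply Lemma 4.3 with $\mathbb M=\mathbb V$. The best fit lies in $A$ for all data in $\beta^{-1}(A)$, which has positive measure.

(iii) By (i) and (ii), with probability one the unique best fit in $\mathbb V$ belongs to $\mathbb M$. It is then the unique best fit in $\mathbb M$.

For $N$ points the minimum over $\mathbb V$ is zero. So almost every $N$-tuple of points lies on a member of $\mathbb M$. By Fubini's theorem, the same is true of almost every shorter tuple. ∎

## 6. Sufficient and Deficient Models

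Models are often specified by strict inequalities on the coefficients, as ellipses are. For such collections, the condition in Theorem 5.1(iii) is also necessary when $V=V_k$ and $d\ge2$.

**Theorem 6.1** (criteria for existence). *Let $V=V_k$, with $d\ge2$ and $k\ge1$, and fix $n\ge N_k$. Let $\mathbb M\subset\mathbb V$ be open, with $\mathbb M\cap\mathbb G\ne\emptyset$.*

(i) *A best fit in $\mathbb M$ exists for all data if and only if $\mathbb G\subset\mathbb M$.*

(ii) *The collection $\mathbb M$ is sufficient if and only if $\mathbb G\setminus\mathbb M$ is null.*

*In particular, neither property depends on the weights or on the choice of $n\ge N_k$.*

*Proof.* (i) A best fit in $\mathbb V$ always exists. By Proposition 2.3(b), its zero set lies in that of a proper polynomial, which is then also a best fit. This is the redundancy principle of [1]. So the inclusion $\mathbb G\subset\mathbb M$ implies existence.

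If the inclusion fails, the connectedness of $\mathbb G$ gives $[f]\in\mathbb G\cap\overline{\mathbb M}$ with $[f]\notin\mathbb M$. Complete it to a regular pair $([f],Q)$. By Lemma 4.3, the data $P=Q$ have no best fit in $\mathbb M$.

(ii) One direction is Theorem 5.1(iii). For the other, suppose that $A=\mathbb G\setminus\mathbb M$ is not null. Let $A^*$ be the set of points of $\mathbb G$ all of whose neighborhoods meet $A$ in positive measure. It is nonempty and closed in $\mathbb G$. It is disjoint from the open set $\mathbb M$, so $A^*\ne\mathbb G$.

By connectedness, some $[f]\in A^*$ is a limit of points of $\mathbb G\setminus A^*$. Near each of those points $\mathbb M$ has full measure. Hence $[f]\in\overline{\mathbb M}$. Complete $[f]$ to a regular pair and apply Lemma 4.3. The set $\beta^{-1}(A)$ has positive measure, and no data in it have a best fit in $\mathbb M$. ∎

### Local Minima

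An iterative algorithm may stop at a local minimizer that is not the best fit. For any five points, no conic that misses a data point is a local minimum [1, Theorem 6.4]. The next theorem gives an analogue for generic data in every degree and dimension. Its proof is in the appendix.

**Theorem 6.2** (local minima). *Let $V=V_k$, with $d\ge2$ and $k\ge1$.*

(i) *If $n\le N_k$, then for generic data every local minimizer passes through all the data points.*

(ii) *If $n>N_k$, then generic data have finitely many local minimizers, all of them proper. For each null set $A\subset\mathbb V$, with probability one none of them lies in $A$.*

## 7. Some Popular Models

### Circles and Spheres

The span of $1,x_1,\dots,x_d,|x|^2$ is Laplace invariant. Its proper members are the spheres of positive radius and, for $d\ge2$, the hyperplanes. Hyperplanes form a null set. Thus Theorem 5.1 shows that spheres are sufficient, which for circles is the result of [5].

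### Conics and Quadrics

Let $d\ge2$. For $1\le p\le d$, let $\mathbb M_p$ consist of the quadrics whose equation can be brought, by an affine change of coordinates and a scalar factor, to the form

$$x_1^2+\dots+x_p^2-x_{p+1}^2-\dots-x_d^2=1.$$

In the plane these are the hyperbolas and the ellipses. In $\mathbb R^3$ they are the two kinds of hyperboloids and the ellipsoids.

**Corollary 7.1.** *The collection $\mathbb M_1\cup\dots\cup\mathbb M_d$ is sufficient for every $n$. A union of some, but not all, of these types is deficient for every $n\ge d(d+3)/2$.*

*Proof.* The $\mathbb M_p$ are disjoint nonempty open subsets of $\mathbb G$. Outside a null set, a quadratic polynomial has a nondegenerate quadratic part and does not vanish at its center. If such a polynomial has a real zero, it belongs to some $\mathbb M_p$. So the union has full measure in $\mathbb G$, and Theorems 5.1 and 6.1 apply. ∎

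For $d=2$, the first assertion is the conjecture of [1]. The second shows that ellipses are deficient for every $n\ge5$, in agreement with the experiments reported there.

### Higher Degrees

Call a hypersurface of degree $k$ *nonsingular* if the homogenized polynomial has no singular point in complex projective space.

**Corollary 7.2.** *For $d\ge2$ and $k\ge1$, the nonsingular hypersurfaces of degree $k$ are sufficient for every $n$. If $n\ge N_k$, then with probability one the best fit among all polynomials of degree at most $k$ is unique and defines a nonsingular hypersurface of degree $k$.*

*Proof.* The excluded polynomials lie in a proper algebraic subset of $\mathbb V$, which is null. Apply Theorem 5.1. ∎

For $k\ge2$, a union of $k$ distinct hyperplanes is proper but is not nonsingular. By Theorem 6.1(i), this accounts for the negative entries in the column "For all data" of Table 1.

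## 8. Generalizations

### Analytic Families

The main theorem extends to other linear families, such as trigonometric polynomials with a prescribed finite set of frequencies.

**Theorem 8.1.** *Let $V$ be a Laplace invariant space of real analytic functions on $\mathbb R^d$, of finite dimension $N+1\ge2$. Then Theorem 5.1 holds with "almost all data" in place of "generic data".*

*Proof.* Four points in the argument need to be checked.

First, define $f_s$ by exponentiating the operator $\Delta|_V$. Suppose that $f$ vanishes to order $\mu$ at $Q_j$, with leading form $h$. The terms of (3.1) with index $l>\mu/2$ sum to $O(s^{\mu+1})$ in $V$. For $l\le\mu/2$, Taylor's formula gives

$$(\Delta^lf)(Q_j+sx)=s^{\mu-2l}\bigl(\Delta^lh(x)+O(s)\bigr).$$

So $s^{-\mu}f_s(Q_j+sx)\to H(x)$ as before, and Theorem 3.2 holds.

Second, the minors of the evaluation map are analytic. Hence $\mathfrak M$ is closed, and $\dim E(P)=\min(n,N+1)$ almost everywhere.

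Third, (S4) holds almost everywhere for any nonempty closed set. The squared distance is differentiable almost everywhere by Rademacher's theorem, and its gradient determines the nearest point.

Fourth, in Lemma 5.2 restrict $P$ and $Q$ to a fixed cube. Local minimality then involves only competing configurations in a larger fixed cube. The set of triples is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ of restricted analytic functions. In this structure (S2) holds with a $C^1$ map, and definable sets with empty interior are null [19]. The proof of the lemma needs only a $C^1$ map, and a nonzero analytic function cannot vanish on a ball. A countable union over cubes gives the lemma for almost all data.

Lemma 4.3 and the assertion on null sets in Lemma 4.2 use only smoothness. The proof of Theorem 5.1 now applies. ∎

### The Role of Laplace Invariance

The invariance assumption cannot be dropped from Theorem 5.1(ii). Let $V$ be spanned by $1$ and

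$$g(x,y)=x\,\bigl((x-1)^2+y^2\bigr)\bigl((x+1)^2+y^2\bigr).$$

The set $Z(g)$ contains both points $(\pm1,0)$. For $c\ne0$, the set $Z(g-c)$ lies on one side of the $y$-axis.

Let $n\ge2$. Place $P_1$ within $\varepsilon$ of $(-1,0)$ and the other points within $\varepsilon$ of $(1,0)$. Then $\mathcal F_P(g)\le\varepsilon^2\sum w_i$. Every other member of $\mathbb V$ gives at least $(1-\varepsilon)^2\min w_i$. Taking $\varepsilon$ small, we see that the single singular curve $Z(g)$ is the best fit with positive probability.

## Appendix

We prove Theorem 6.2. Throughout, $V=V_k$ and $d\ge2$. In Section 5 we bounded $\dim K(Q)$ by comparing $f$ with a polynomial that may be far from $f$. For local minimizers a different argument is needed.

**Lemma A.1.** *Let $f$ be a local minimizer for $P$, with foot configuration $Q$.*

(a) *Every $g\in K(Q)$ close enough to $f$ is a local minimizer with foot configuration $Q$.*

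(b) *If $([f],Q)\in W$, then every pair $([g],Q)\in W$ with the same $Q$ is stationary for $P$.*

*Proof.* (a) Let $O$ be an open neighborhood of $f$ on which $\mathcal F_P\ge\mathcal F_P(f)$. For $g\in O\cap K(Q)$ we have $\mathcal F_P(g)\le\|P-Q\|^2=\mathcal F_P(f)$. So equality holds, which proves both assertions.

(b) Put $u_i=P_i-Q_i$. By the definition of $T(g,Q)$, the pair $([g],Q)$ is stationary exactly when each $u_i$ is a multiple of $\nabla g(Q_i)$ and

$$\sum_{i=1}^nw_i\,h(Q_i)\,\frac{u_i\cdot\nabla g(Q_i)}{|\nabla g(Q_i)|^2}=0\qquad\text{for all }h\in V.$$

These are rational equations in $g\in K(Q)$. By (a) and (4.2), they hold on an open subset of the vector space $K(Q)$. So they hold wherever the denominators are nonzero. ∎

**Lemma A.2.** *The pairs with $\dim E(Q)=\min(n,N)$ are dense in $W$.*

*Proof.* Since $\tau$ is open, Proposition 2.3(c) shows that any nonempty open subset of $W$ contains a set $\{[g]\}\times O_1\times\dots\times O_n$. Here $g$ is irreducible of degree $k$, and the $O_i$ are nonempty open subsets of $Z^\circ(g)$.

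Choose the points $Q_i\in O_i$ one at a time. Suppose that the members of $V$ vanishing at the points already chosen form a space of dimension at least two. This space contains a polynomial not proportional to $g$, which by Proposition 2.3(c) does not vanish identically on the next set $O_i$. So the next point can be chosen to lower the dimension by one. In the end $\dim K(Q)=\max(N+1-n,1)$, as required. ∎

**Lemma A.3.** *For generic data, if $f$ is a local minimizer with $\mathcal F_P(f)>0$ and foot configuration $Q$, then $([f],Q)$ is a regular pair.*

*Proof.* Assume the conclusion of Lemma 5.2. Then the members of $K(Q)$ whose gradient vanishes at some $Q_j$ form a finite union of proper subspaces. By Lemma A.1(a), there is a local minimizer $g$ with foot configuration $Q$ and $([g],Q)\in W$. If $\dim K(Q)=1$, then $[g]=[f]$ and we are done.

It remains to exclude the data that have a local minimizer $f$ and a foot configuration $Q$ with

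$$([f],Q)\in W,\qquad Q\ne P,\qquad\dim K(Q)\ge2.$$

These data form a semialgebraic set. By (S1) it suffices to show that its interior is empty.

Otherwise, (S2) gives smooth choices $f(P)$ and $Q(P)$ on a ball. On a smaller ball, $\kappa=\dim K(Q(P))$ and the rank $r$ of $DQ$ are constant. Fix a point $P^0$ there, with corresponding $f^0$ and $Q^0$. By the constant rank theorem, a suitable neighborhood of $P^0$ is mapped onto an $r$-dimensional submanifold $Y$, and its fiber over $Q^0$ has dimension $nd-r$.

For each $P$ in this fiber, apply Lemma A.1(b) to $f(P)$, with $g=f^0$. It gives $P-Q^0\perp T(f^0,Q^0)$. So the fiber lies in an affine space of dimension $nd-\dim T(f^0,Q^0)$. By (4.1),

$$r\ge\dim T(f^0,Q^0)=n(d-1)+N+1-\kappa. \tag{A.1}$$

Since $P^0\ne Q^0$, the space $T(f^0,Q^0)$ is not all of $\mathbb R^{nd}$. Hence $N+1-\kappa<n$. As $\kappa\ge2$, we obtain

$$\dim E(Q)=N+1-\kappa<\min(n,N)\qquad\text{for all }Q\in Y. \tag{A.2}$$

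Now consider the bundle of projective spaces

$$B=\{([g],Q):Q\in Y,\ 0\ne g\in K(Q)\}.$$

It is a submanifold of $\mathbb V\times\mathbb R^{nd}$ of dimension $r+\kappa-1$. By (A.1), this is at least $\dim W$. The set $B\cap W$ is open in $B$ and contains $([f^0],Q^0)$. It is thus a nonempty submanifold of $W$ of full dimension, and so it is open in $W$. Together with (A.2), this contradicts Lemma A.2. ∎

*Proof of Theorem 6.2.* By Lemma A.3 and (4.2), for generic data every local minimizer with $\mathcal F_P(f)>0$ belongs to a regular stationary pair, whose second entry is a foot configuration $Q$.

A regular pair has $\dim E(Q)=N$, which is impossible if $n<N$. If $n=N$, then (4.1) gives $T(f,Q)=\mathbb R^{nd}$. Stationarity then forces $P=Q$, contrary to $\mathcal F_P(f)>0$. This proves (i).

If $n>N$, generic data have $K(P)=0$. So every local minimizer has $\mathcal F_P(f)>0$, and (ii) follows from Lemma 4.2. ∎
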